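# ON THE SOLVABILITY OF GENERALIZED STRONGLY NONLINEAR VARIATIONAL-LIKE INEQUALITIES

Claude

*Autonomous unpublished manuscript*

*Abstract.* We give a short self-contained proof of the existence and uniqueness theorem of Liu, Sun, Shim and Kang for generalized strongly nonlinear variational-like inequalities in Hilbert spaces, with its numerical hypothesis corrected. The correction is necessary, since the theorem as printed is false. We keep their assumptions on the mappings and require one explicit constant to be positive. This requirement is weaker than the contraction condition used in their proof, and no weaker condition on the same constants suffices. The existence proof rests on the parallelogram law and completeness.

*Mathematics subject classification*: 47J20, 49J40.

*Key words and phrases*: Variational-like inequality, strongly monotone bifunction, parallelogram law.

## 1. Introduction

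Variational-like inequalities are often solved by the auxiliary principle technique, see [7], [8] and the references there. Liu, Sun, Shim and Kang [7, Theorem 3.1] applied it to problem (2.1) below. They solve an auxiliary inequality by a minimax lemma of Chang in the weak topology, and then apply Banach's fixed point theorem to the solution map.

Another route is the theory of monotone equilibrium problems of Brézis-Nirenberg-Stampacchia [2] and Blum-Oettli [1]. Its existence proofs have two stages. Finitely many inequalities are first solved together by a KKM, minimax or separation theorem, and weak compactness then gives a solution of all of them. Granas-Lassonde [5], [6] made this scheme elementary by proving an intersection principle for convex sets without Brouwer's theorem. Crouzeix [3] gave an elementary proof for monotone variational inequalities on compact sets in finite dimensions.

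In this paper, we show directly that (2.1) is a strongly monotone equilibrium problem when the mappings satisfy the assumptions of [7] and the constant $m$ in (3.1) is positive. We then obtain the solution from one Cauchy estimate, which replaces both stages above. No auxiliary problem, compactness or weak topology is used, and no fixed point, intersection, minimax or separation theorem.

Theorem 3.1 of [7] cannot be proved as printed. Its numerical conditions are meant to give the contraction inequality [7, (3.11)], but they do not, and the conclusion can fail on the real line. We prove the conclusion under that contraction inequality, and more generally whenever $m>0$. We also give a counterexample for every list of constants with $m\leqslant0$. Thus our theorem covers every list of constants for which the assertion of [7] is true. The iterative algorithm of [7] is not considered here.

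## 2. Preliminaries

Throughout, $K$ is a closed convex set in a real Hilbert space $H$. We assume that $K$ has at least two points, the case of one point being trivial. The data are a vector $g\in H$, mappings $A,C,E,F:K\to H$, $N,M:H\times H\to H$, $\eta:K\times K\to H$, and functions $a,b:H\times H\to\mathbb R$. For some positive constants $c,d,q$ and all $u,v\in H$ we require:

$(C1)$ $a$ is bilinear, $a(v,v)\geqslant c\|v\|^2$ and $|a(u,v)|\leqslant d\|u\|\|v\|$;

$(C2)$ $b(\cdot,v)$ is linear, $b(u,\cdot)$ is convex and $|b(u,v)|\leqslant q\|u\|\|v\|$.

Both $b(u,\cdot)$ and $-b(u,\cdot)=b(-u,\cdot)$ are convex and vanish at $0$, so $b$ is in fact bilinear. In particular, the further condition $b(u,v)-b(u,w)\leqslant b(u,v-w)$ of [7] is automatic.

The problem of [7] asks for $u\in K$ with

$$\langle N(Au,Cu)-M(Eu,Fu)+g,\eta(v,u)\rangle+a(u,v-u)\geqslant b(u,u)-b(u,v),\quad\forall v\in K.\tag{2.1}$$

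DEFINITION 2.1. The data are *admissible* if $(C1)$ and $(C2)$ hold, $A,C,E,N,M$ are continuous, and there are positive constants $\delta,\omega,\xi,\varrho,\tau,\vartheta,l$ such that, for all $u,v\in K$ and $x,y,w\in H$:

(1) $\eta(\cdot,v)$ is continuous, $\eta(v,u)=-\eta(u,v)$, and
$$\|\eta(u,v)\|\leqslant\delta\|u-v\|,\qquad\langle u-v,\eta(u,v)\rangle\geqslant\omega\|u-v\|^2;$$

(2) $\langle N(Au,w)-N(Av,w),\eta(u,v)\rangle\geqslant\xi\|u-v\|^2$;

(3) $\langle N(w,Cu)-N(w,Cv),\eta(u,v)\rangle\geqslant0$;

(4) $\langle M(Eu,w)-M(Ev,w),\eta(u,v)\rangle\leqslant-\varrho\|u-v\|^2$;

(5) $\|Fu-Fv\|\leqslant l\|u-v\|$, $\|M(w,x)-M(w,y)\|\leqslant\vartheta\|x-y\|$, and
$$\langle M(w,Fu)-M(w,Fv),u-v\rangle\leqslant-\tau\|u-v\|^2;$$

(6) the functions $\langle N(x,y)+g,\eta(v,\cdot)\rangle$ and $\langle M(x,y),\eta(\cdot,v)\rangle$ are concave on $K$.

These are the hypotheses of [7, Theorem 3.1] other than its numerical conditions. The upper semicontinuity required there of the functions in (6) follows from (1). We write $k=\vartheta l$. The Cauchy-Schwarz inequality gives $\omega\leqslant\delta$ and $\tau\leqslant k$.

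LEMMA 2.1. *Let $f:K\times K\to\mathbb R$ be continuous in each variable and convex in the second. Suppose that there are numbers $L_u$ $(u\in K)$ and $m>0$ such that, for all $u,v\in K$,*

(a) $|f(u,v)|\leqslant L_u\|v-u\|$;

(b) $f(u,v)+f(v,u)\leqslant-m\|u-v\|^2$.

*Then exactly one $u\in K$ satisfies $f(u,v)\geqslant0$ for all $v\in K$.*

*Proof.* Uniqueness is immediate from (b). After multiplying $f$ by $2/m$, we may assume that $m=2$. Put

$$\phi_v(x)=f(v,x)+\|x-v\|^2,\quad v,x\in K.$$

Then $\phi_v\geqslant-L_v^2/4$ by (a), and $\phi_v(x)+\phi_x(v)\leqslant0$ by (b). Let $S$ be the set of finite convex combinations $h=\sum_i\lambda_i\phi_{v_i}$. With infima taken over $K$, every such $h$ satisfies

$$-\infty<\inf h\leqslant\sum_j\lambda_jh(v_j)=\sum_{i,j}\lambda_i\lambda_j\phi_{v_i}(v_j)\leqslant0.\tag{2.2}$$

Hence $s=\sup_{h\in S}\inf h$ is finite and $s\leqslant0$.

Each $h\in S$ is the sum of $\|\cdot\|^2$ and a convex function, so the parallelogram law gives

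$$\tfrac12\|x-w\|^2\leqslant h(x)+h(w)-2h\big(\tfrac{x+w}2\big)\leqslant h(x)+h(w)-2\inf h,\quad\forall x,w\in K.$$

Add to this the same inequality for $h'\in S$ and $x'\in K$, with the same $w$. The left side of the sum is at least $\frac14\|x-x'\|^2$. Moreover $\inf(h+h')\leqslant2s$, because $\frac12(h+h')\in S$. Taking the infimum over $w$, we get

$$\tfrac14\|x-x'\|^2\leqslant h(x)+h'(x')-2\inf h-2\inf h'+2s.\tag{2.3}$$

Call a sequence $\{x_n\}\subset K$ *extremal* if there are $h_n\in S$ with $\inf h_n\to s$ and $h_n(x_n)\to s$. Such sequences exist by the definition of $s$. By (2.3) they are Cauchy and all have the same limit $u\in K$.

Fix $v\in K$. For $n\geqslant1$ choose $h_n\in S$ with $\inf h_n\geqslant s-n^{-2}$, and put

$$h_n'=\big(1-\tfrac1n\big)h_n+\tfrac1n\phi_v\in S.$$

Choose $x_n\in K$ with $h_n'(x_n)\leqslant s+n^{-2}$. Since $\inf h_n'\geqslant(1-\frac1n)\inf h_n+\frac1n\inf\phi_v\to s$, the sequence $\{x_n\}$ is extremal, and so $x_n\to u$. Also

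$$f(v,x_n)\leqslant\phi_v(x_n)=nh_n'(x_n)-(n-1)h_n(x_n)\leqslant s+\tfrac2n\leqslant\tfrac2n.$$

Therefore $f(v,u)\leqslant0$ for every $v\in K$.

Finally, for $v\in K$, $0<t<1$ and $v_t=(1-t)u+tv$,

$$0=f(v_t,v_t)\leqslant(1-t)f(v_t,u)+tf(v_t,v)\leqslant tf(v_t,v).$$

Dividing by $t$ and letting $t\to0^+$ gives $f(u,v)\geqslant0$. ∎

REMARK 2.1. The statement of Lemma 2.1 belongs to the known theory [1], [2], and several ingredients of the proof are borrowed. The symmetric double sum in (2.2) and the last paragraph are standard devices going back to Minty [9]. Adding a quadratic term as in $\phi_v$ is the idea behind the merit function of Nesterov-Scrimali [10]. Mixing an optimal function with a small multiple of a competitor is familiar from proofs of the minimax theorem, see [4, Chapter VI]. Estimate (2.3) is modelled on the usual proof of the nearest point theorem. What we have not seen elsewhere is its use on the whole family $S$, in place of the intersection and compactness arguments.

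## 3. Existence Theorems

We now apply Lemma 2.1 to problem (2.1) itself. Put

$$\kappa=\tau\omega-\sqrt{(k^2-\tau^2)(\delta^2-\omega^2)},\qquad m=\xi+\varrho+\kappa+c-q.\tag{3.1}$$

THEOREM 3.1. *If the data are admissible and $m>0$, then* (2.1) *has exactly one solution in $K$. The condition $m>0$ holds, in particular, if some $\mu>0$ satisfies the contraction inequality* [7, (3.11)]*, that is,*

$$\delta\sqrt{1-2\mu\tau+\mu^2k^2}+\mu(d+q)<\omega+\mu(\xi+\varrho).\tag{3.2}$$

*Proof.* Put $Tu=N(Au,Cu)-M(Eu,Fu)+g$ and

$$f(u,v)=\langle Tu,\eta(v,u)\rangle+(a+b)(u,v-u).$$

Then (2.1) says that $f(u,v)\geqslant0$ for all $v\in K$. The function $f$ is continuous in each variable. It is convex in $v$ by (6) and the antisymmetry of $\eta$. Condition (a) of Lemma 2.1 holds with $L_u=\delta\|Tu\|+(d+q)\|u\|$.

To check (b), let $r=\|u-v\|>0$ and $z=M(Ev,Fv)-M(Ev,Fu)$. By (5) and (1), the vectors $z$ and $\eta(u,v)$ have norms at most $kr$ and $\delta r$, and their components in the direction of $u-v$ are at least $\tau r$ and $\omega r$. Their components orthogonal to $u-v$ therefore have norms at most $r\sqrt{k^2-\tau^2}$ and $r\sqrt{\delta^2-\omega^2}$. Hence $\langle z,\eta(u,v)\rangle\geqslant\kappa r^2$. Now

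$$\begin{aligned}Tu-Tv={}&[N(Au,Cu)-N(Av,Cu)]+[N(Av,Cu)-N(Av,Cv)]\\&-[M(Eu,Fu)-M(Ev,Fu)]+z,\end{aligned}$$

so (2), (3) and (4) give

$$\begin{aligned}f(u,v)+f(v,u)&=-\langle Tu-Tv,\eta(u,v)\rangle-(a+b)(u-v,u-v)\\&\leqslant-(\xi+\varrho+\kappa)r^2-(c-q)r^2=-mr^2.\end{aligned}\tag{3.3}$$

Lemma 2.1 proves the first assertion.

For the second, apply the Cauchy-Schwarz inequality to the plane vectors $(\omega,\sqrt{\delta^2-\omega^2})$ and $(1-\mu\tau,\mu\sqrt{k^2-\tau^2})$. Together with (3.2), it gives

$$\omega-\mu\kappa\leqslant\delta\sqrt{1-2\mu\tau+\mu^2k^2}<\omega+\mu(\xi+\varrho-d-q).$$

Thus $m>c+d>0$. ∎

The same argument gives the corrected form of [7, Theorem 3.2].

THEOREM 3.2. *Let the data satisfy Definition* 2.1 *with* (3) *replaced by the assumption that $C$ is $\varepsilon$-Lipschitz and $N(w,\cdot)$ is $\zeta$-Lipschitz for every $w\in H$. If $m>\delta\zeta\varepsilon$, then* (2.1) *has exactly one solution in $K$. This applies, in particular, if* (3.2) *holds for some $\mu>0$ with $\xi-\delta\zeta\varepsilon$ in place of $\xi$.*

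*Proof.* The left side of (3) is now at least $-\delta\zeta\varepsilon\|u-v\|^2$. Condition (3) was used only in (3.3), so the preceding proof applies with $\xi-\delta\zeta\varepsilon$ in place of $\xi$. ∎

## 4. Counterexamples and Sharpness Theorem

We first recall the numerical conditions printed in [7, Theorem 3.1]. Put

$$j=\frac{\xi+\varrho}\delta,\qquad p=\frac{\omega-d-q}\delta,\qquad\Delta=(\tau-jp)^2-(k^2-j^2)(1-p^2).$$

The requirement there is that some $\mu>0$ satisfy $\mu j+p>0$ and one of

$$k>j,\quad|\tau-jp|>\sqrt{(k^2-j^2)(1-p^2)},\quad\Big|\mu-\frac{\tau-jp}{k^2-j^2}\Big|<\frac{\sqrt\Delta}{k^2-j^2};\tag{4.1}$$

$$k<j,\quad\Big|\mu-\frac{\tau-jp}{k^2-j^2}\Big|>\frac{\sqrt\Delta}{j^2-k^2}.\tag{4.2}$$

Neither alternative is sufficient.

EXAMPLE 4.1. Let $H=K=\mathbb R$, let $A,C,E,F$ be the identity, and put

$$\eta(u,v)=u-v,\quad N(x,y)=\xi x,\quad M(x,y)=-\varrho x-\tau y,\quad a(u,v)=cuv,\quad b(u,v)=-quv,$$

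where $q=\xi+\varrho+\tau+c$. For every $g$ these data are admissible, with $\delta=\omega=l=1$, $\vartheta=\tau$ and $d=c$. Problem (2.1) reads

$$g(v-u)\geqslant0,\quad\forall v\in\mathbb R.$$

It has no solution if $g\neq0$, and every $u$ is a solution if $g=0$. Nevertheless $\mu=3$ meets the printed conditions in both of the following cases.

(A) Take $\xi=\varrho=c=0.1$ and $\tau=0.3$. Then $k=0.3$, $j=0.2$, $p=0.3$, $\mu j+p=0.9$ and $\Delta=0.0121$. The last two inequalities in (4.1) read $0.24>\sqrt{0.0455}$ and $1.8<2.2$.

(B) Take $\xi=\varrho=\tau=c=1$. Then $k=1$, $j=2$, $p=-4$, $\mu j+p=2$ and $\Delta=36$. The last inequality in (4.2) reads $6>2$.

REMARK 4.1. The discrepancy arises in solving (3.2) for $\mu$. That inequality is $\sqrt{1-2\mu\tau+\mu^2k^2}<p'+\mu j'$ with $p'=\omega/\delta$ and $j'=(\xi+\varrho-d-q)/\delta$. Squaring it produces $\tau+j'p'$ where (4.1) and (4.2) have $\tau-jp$.

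THEOREM 4.1. *Let $c,d,q,\delta,\omega,\xi,\varrho,\tau,\vartheta,l$ be positive numbers with $c\leqslant d$, $\omega\leqslant\delta$, $\tau\leqslant k=\vartheta l$ and $m\leqslant0$. Then there are data on $H=K=\mathbb R^2$, admissible with these constants for every $g$, such that* (2.1) *has no solution when $g\ne0$ and is solved by every point when $g=0$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, so that $\langle x,y\rangle=\operatorname{Re}(x\bar y)$. Put

$$R=\omega+i\sqrt{\delta^2-\omega^2},\qquad Z=\tau-i\sqrt{k^2-\tau^2},\qquad\nu=q-c-\varrho-Z\bar R.$$

Then $|R|=\delta$, $|Z|=k$ and $\operatorname{Re}(Z\bar R)=\kappa$, whence $\operatorname{Re}\nu=\xi-m\geqslant\xi$. Let $A,C,E$ be the identity, and define

$$Fu=lu,\quad\eta(u,v)=R(u-v),\quad N(x,y)=\frac{\nu x}{\bar R},\quad M(x,y)=-\frac{\varrho x}{\bar R}-\frac{Zy}l,$$

$$a(u,v)=c\langle u,v\rangle,\qquad b(u,v)=-q\langle u,v\rangle.$$

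The inner products in (1)–(5) of Definition 2.1 equal $|u-v|^2$ times $\omega$, $\operatorname{Re}\nu$, $0$, $-\varrho$ and $-\tau$, respectively. The norm bounds in (1) and (5) hold with equality, and the functions in (6) are affine. So the data are admissible. Since $\nu+\varrho+Z\bar R+c-q=0$, problem (2.1) reduces to

$$\langle g,R(v-u)\rangle\geqslant0,\quad\forall v\in\mathbb C.$$

Whatever $u$ is, this holds if and only if $g=0$. ∎

By Theorems 3.1 and 4.1, a list of constants with $c\leqslant d$, $\omega\leqslant\delta$ and $\tau\leqslant k$ guarantees unique solvability of (2.1) for all admissible data if and only if $m>0$.

## REFERENCES

[1] E. BLUM, W. OETTLI, *From optimization and variational inequalities to equilibrium problems*, Math. Student **63** (1994), 123–145.

[2] H. BRÉZIS, L. NIRENBERG AND G. STAMPACCHIA, *A remark on Ky Fan's minimax principle*, Boll. Un. Mat. Ital. **6** (1972), 293–300.

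[3] J.-P. CROUZEIX, *An elementary proof of the existence of solutions of a monotone variational inequality in the finite-dimensional case*, J. Optim. Theory Appl., doi:10.1007/s10957-015-0760-6.

[4] I. EKELAND, R. TEMAM, *Convex Analysis and Variational Problems*, North-Holland, Amsterdam (1976).

[5] A. GRANAS, M. LASSONDE, *Sur un principe géométrique en analyse convexe*, Studia Math. **101** (1991), 1–18.

[6] A. GRANAS, M. LASSONDE, *Some elementary general principles of convex analysis*, Topol. Methods Nonlinear Anal. **5** (1995), 23–37.

[7] Z. LIU, J. SUN, S. H. SHIM AND S. M. KANG, *On generalized strongly nonlinear variational-like inequalities*, Math. Inequal. Appl. **8** no. 4 (2005), 705–716.

[8] Z. LIU, P. ZHENG, J. S. UME AND S. M. KANG, *On solvability of a generalized nonlinear variational-like inequality*, J. Inequal. Appl. **2009** (2009), Article ID 467512.

[9] G. J. MINTY, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J. **29** (1962), 341–346.

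[10] YU. NESTEROV, L. SCRIMALI, *Solving strongly monotone variational and quasi-variational inequalities*, CORE Discussion Paper 2006/107 (2006).
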